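# Separated Continuous Conic Programming: A Short Proof of Strong Duality under Strong Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Zhang and Yao proved that a *separated continuous conic program* (SCCP) and its symmetric dual have equal values, provided that feasible initial states exist and two associated conic programs are strongly feasible with finite optimal values. They also bounded the gap between the discretized problems by an explicit multiple of the mesh size. We give a short proof of this theorem, with the same constant. Stacking the primal and the dual gives a skew-symmetric system, for which the identity behind weak duality also holds on the grid. That identity and one separating hyperplane in finite dimensions then give the bound. The proof does not use the conic duality theorem, the dual of any discretized problem, or the existence of optimal solutions. A short supplement shows that the assumption of finite values can be dropped, at the price of a different constant.

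**Keywords:** continuous optimization, conic programming, duality, skew-symmetry.

**MSC subject classification:** 90C25, 90C46, 49M25.

## 1 Introduction

This paper concerns the separated continuous conic program

$$
\begin{array}{lll}
(SCCP) & \max & \int_0^T [(\gamma+(T-t)c)'u(t)+d'x(t)]\,dt\\
&\text{s.t.}& \alpha+ta-\int_0^t Gu(s)\,ds-Fx(t)\in\mathcal K_1,\\
&& b-Hu(t)\in\mathcal K_2,\\
&& u(t)\in\mathcal K_3,\ x(t)\in\mathcal K_4,\ t\in[0,T].
\end{array}
$$

Here $T>0$, the unknowns $u$ and $x$ are bounded measurable functions, and $\mathcal K_1,\dots,\mathcal K_4$ are closed convex cones in Euclidean spaces. The other data are constant vectors and matrices, and a prime denotes transposition. Non-negative orthants give the separated continuous linear program (SCLP).

The main theorem of Wang, Zhang and Yao [13, Theorem 3.5] assumes feasible initial states, and that two ordinary conic programs $(CP_1)$ and $(CP_2)$ are strongly feasible with finite values. It states that discretizing $(SCCP)$ and its dual with mesh $2\epsilon$ leaves a gap of at most $\Gamma\epsilon$, so that the continuous problems have no duality gap. Theorem 3.2 below is this result, with the constant $\Gamma$ found in [13].

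Our proof treats the primal and the dual as one system. On the grid, the constraints become $z\in\mathcal C$, $\Phi(z)\in\mathcal C^*$, for a cone $\mathcal C$ and an affine map $\Phi$. The computation that proves weak duality shows that $z'\Phi(z)$ is *linear* in $z$, and this function differs from the gap only by a boundary term. If it stayed away from zero on the feasible set, a separating hyperplane would supply a multiplier. The multiplier lies in the same cone $\mathcal C$ as the variable, and substituting it for the variable gives a contradiction.

The next two subsections discuss earlier work and list the facts about cones that we use. The stacked system is set up in §2, and the theorem is proved in §3. In §4 we turn to the approximation algorithm and remove the assumption of finite values. Some remarks follow in §5.

### 1.1 Related Literature

Continuous linear programs go back to Bellman [2], and the separated case to Anderson [1]. Pullan [8] studied the SCLP through a non-symmetric dual, and the discretization used here descends from his. Weiss [14] worked with the symmetric dual and obtained strong duality from a simplex-type algorithm, under a non-degeneracy condition.

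The closest work is [13], which contains the only proof for general cones that we know. That proof writes the two discretizations in block-matrix form, computes their duals, and shows with a second, staggered partition that these duals are strongly feasible. It then combines objectives and constraints of the four programs into a further primal-dual pair, whose optimal solutions are supplied by the conic duality theorem. Shindin and Weiss [10] use a similar auxiliary pair for linear programs over measures. In [11] they remove the Slater condition in that setting by a parametric argument.

We keep three elementary steps from [13]: extending a grid solution to $[0,T]$, interpolating a strongly feasible point, and bounding the boundary term by the values of $(CP_1)$ and $(CP_2)$. All three are proved below. Also, our function $z'\Phi(z)$ equals the difference of the objectives of the auxiliary pair in [13]. The simplification is that the dual programs, the staggered partition and the conic duality theorem are all replaced by one paragraph, Step 1 of the proof of Theorem 3.2. That paragraph runs on an identity which is needed for weak duality in any case.

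The finite-dimensional ideas are classical. Stacking a primal-dual pair into a skew-symmetric system appears in Dantzig [4] and Tucker [12]; for cones, see Duffin [6] and Luo, Sturm and Zhang [7]. Testing such a system against its own multiplier is familiar from the self-dual quadratic programs of Dorn [5] and Cottle [3]. Our contribution is to apply these ideas to the SCCP through time reversal.

### 1.2 Preliminaries on Convex Cones

For a closed convex cone $\mathcal C$ in a Euclidean space, let $\mathcal C^*=\{v : v'z\ge0\ \text{for all } z\in\mathcal C\}$. We use the following standard facts; see Rockafellar [9, §§6, 11, 14].

1. $\mathcal C^{**}=\mathcal C$. Duals and interiors of products are taken factor by factor.

2. If $z_0\in\mathcal C$, $z_1\in\operatorname{int}\mathcal C$ and $0<\lambda\le1$, then $(1-\lambda)z_0+\lambda z_1\in\operatorname{int}\mathcal C$.

3. If $0\ne z\in\mathcal C$ and $v\in\operatorname{int}\mathcal C^*$, then $z'v>0$.

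4. (Separation.) If $A$ and $B$ are disjoint non-empty convex sets, some $v\ne0$ satisfies $\sup_{\xi\in A}v'\xi\le\inf_{\xi\in B}v'\xi$. When the closure of $B$ is a cone, this infimum is finite and hence zero. In that case $v\in(\operatorname{cl}B)^*$ and $v'\xi\le0$ on $A$.

## 2 A Skew-Symmetric Form and Discretization

The symmetric dual of $(SCCP)$ is

$$
\begin{array}{lll}
(SCCP^*) & \min & \int_0^T [(\alpha+(T-t)a)'p(t)+b'q(t)]\,dt\\
&\text{s.t.}& \int_0^t G'p(s)\,ds+H'q(t)-(\gamma+tc)\in\mathcal K_3^*,\\
&& F'p(t)-d\in\mathcal K_4^*,\\
&& p(t)\in\mathcal K_1^*,\ q(t)\in\mathcal K_2^*,\ t\in[0,T],
\end{array}
$$

with $p$ and $q$ bounded and measurable. As in [13, (5) and (8)], we assume throughout that initial states $x_0,q_0$ are given which satisfy the constraints at $t=0$:

$$
\alpha-Fx_0\in\mathcal K_1,\quad x_0\in\mathcal K_4,\qquad H'q_0-\gamma\in\mathcal K_3^*,\quad q_0\in\mathcal K_2^*. \tag{1}
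$$

Everything below holds whether or not $x(0)=x_0$ and $q(0)=q_0$ are imposed in the continuous problems.

**Notation and Conventions:**

- $v(P)$ is the optimal value of a problem $(P)$, attained or not. A list of vectors in parentheses is a column vector.
- For an integer $m\ge1$, put $\epsilon=T/(2m)$ and $t_i=2\epsilon i$. The partition $\{t_0,\dots,t_m\}$ is denoted by $\pi_\epsilon$.
- The stacked variables are $w=(u,p)$ and $y=(x,q)$, with $y_0=(x_0,q_0)$. Their cones are $\mathcal K=\mathcal K_3\times\mathcal K_1^*$ and $\mathcal L=\mathcal K_4\times\mathcal K_2^*$.
- The stacked data are $\rho=(-\gamma,\alpha)$, $r=(-c,a)$, $e=(-d,b)$, and

$$
M=\begin{pmatrix}0&G'\\-G&0\end{pmatrix}=-M',\qquad N=\begin{pmatrix}0&H'\\-F&0\end{pmatrix}.
$$

Define the slacks

$$
S(t)=\rho+tr+M\int_0^t w(s)\,ds+Ny(t),\qquad R(t)=e-N'w(t). \tag{2}
$$

The constraints of $(SCCP)$ and $(SCCP^*)$ together say that $w(t)\in\mathcal K$, $y(t)\in\mathcal L$, $S(t)\in\mathcal K^*$ and $R(t)\in\mathcal L^*$ for all $t$.

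**Lemma 2.1** *Consider either of the following settings:*

(a) *$I=[0,T]$, $\mu$ is Lebesgue measure, and $t^*=T-t$;*

(b) *$I=\{t_1,\dots,t_m\}$, $\mu$ gives each point mass $2\epsilon$, and $t^*=T+2\epsilon-t$.*

*Let $w,y$ be any bounded measurable functions on $I$. Define $S,R$ by (2), reading the integral as $\int_{I\cap[0,t]}w\,d\mu$. Then*

$$
\int_I[w(t)'S(t^*)+y(t)'R(t^*)]\,d\mu(t)=\int_I[(\rho+t^*r)'w(t)+e'y(t)]\,d\mu(t). \tag{3}
$$

**Proof.** The left side minus the right side is

$$
\iint_{s\le t^*}w(t)'Mw(s)\,d\mu(s)\,d\mu(t)+\int_I[w(t)'Ny(t^*)-w(t^*)'Ny(t)]\,d\mu(t).
$$

Exchanging $s$ and $t$ preserves the region $s\le t^*$ and changes the sign of the first integrand. The reflection $t\mapsto t^*$ preserves $\mu$ and changes the sign of the second. Hence both integrals vanish. □

In setting (a), the right side of (3) is the objective of $(SCCP^*)$ minus that of $(SCCP)$. The left side is non-negative for feasible solutions, so weak duality holds.

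Setting (b) applies to the discretized problems of [13]. Writing their control variables as $2\epsilon u_i$ and $2\epsilon p_i$, these problems are

$$
\begin{array}{lll}
(CP_1(\pi_\epsilon)) & \max & \sum_{i=1}^m[2\epsilon(\gamma+(T-t_i+\epsilon)c)'u_i+\epsilon d'(x_{i-1}+x_i)]\\
&\text{s.t.}& \alpha+t_ia-2\epsilon G(u_1+\dots+u_i)-Fx_i\in\mathcal K_1,\\
&& b-Hu_i\in\mathcal K_2,\ u_i\in\mathcal K_3,\ x_i\in\mathcal K_4,\quad i=1,\dots,m;
\end{array}
$$

$$
\begin{array}{lll}
(CP_2(\pi_\epsilon)) & \min & \sum_{i=1}^m[2\epsilon(\alpha+(T-t_i+\epsilon)a)'p_i+\epsilon b'(q_{i-1}+q_i)]\\
&\text{s.t.}& 2\epsilon G'(p_1+\dots+p_i)+H'q_i-(\gamma+t_ic)\in\mathcal K_3^*,\\
&& F'p_i-d\in\mathcal K_4^*,\ p_i\in\mathcal K_1^*,\ q_i\in\mathcal K_2^*,\quad i=1,\dots,m.
\end{array}
$$

Their stacked slacks are those of setting (b):

$$
S_i=\rho+t_ir+2\epsilon M(w_1+\dots+w_i)+Ny_i,\qquad R_i=e-N'w_i.
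$$

Assumption (1) says that $y_0\in\mathcal L$ and $S_0:=\rho+Ny_0\in\mathcal K^*$. List the variables forwards and the slacks backwards:

$$
z=(w_1,y_1,\dots,w_m,y_m),\qquad \Phi(z)=2\epsilon\,(S_m,R_m,\dots,S_1,R_1),\qquad \mathcal C=(\mathcal K\times\mathcal L)^m.
$$

The map $\Phi$ is affine. The constraints of both programs together read $z\in\mathcal C$, $\Phi(z)\in\mathcal C^*$, and we call such a $z$ *feasible*. Since $t_i^*=t_{m+1-i}$, Lemma 2.1 gives, for **every** $z$, feasible or not,

$$
z'\Phi(z)=\ell(z),\quad\text{where}\quad \ell(z):=2\epsilon\sum_{i=1}^m[(\rho+(T-t_i+2\epsilon)r)'w_i+e'y_i]. \tag{4}
$$

Put $W=2\epsilon(w_1+\dots+w_m)$. The objective of $(CP_2(\pi_\epsilon))$ minus that of $(CP_1(\pi_\epsilon))$ is

$$
\sum_{i=1}^m[2\epsilon(\rho+(T-t_i+\epsilon)r)'w_i+\epsilon e'(y_{i-1}+y_i)]=\ell(z)+\epsilon\,(e'y_0-r'W-e'y_m). \tag{5}
$$

**Lemma 2.2** *If a feasible $z$ exists, then the following four values are finite, and*

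$$
v(CP_1(\pi_\epsilon))\le v(SCCP)\le v(SCCP^*)\le v(CP_2(\pi_\epsilon)). \tag{6}
$$

**Proof.** Given any feasible $z$, let $w(0)=w_1$ and $w(t)=w_i$ on $(t_{i-1},t_i]$. Let $y(t)$ interpolate $y_0,\dots,y_m$ linearly. Then $R(t)$ takes the values $R_i$, and $S(t)$ interpolates $S_0,\dots,S_m$ linearly. By convexity, the continuous constraints hold.

The integrand of each continuous objective is affine on each segment. Its integral there is $2\epsilon$ times its midpoint value, which is the corresponding term of the discrete objective. This proves the outer inequalities, and the middle one is weak duality. By feasibility, the first value exceeds $-\infty$ and the last is below $+\infty$. □

## 3 Duality Theory

### 3.1 Strong Feasibility

The hypotheses of the theorem concern the programs

$$
\begin{array}{lll}
(CP_1)&\max& c'u+d'x\\
&\text{s.t.}&\alpha+Ta-Gu-Fx\in\mathcal K_1,\quad Tb-Hu\in\mathcal K_2,\quad u\in\mathcal K_3,\ x\in\mathcal K_4;\\[4pt]
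(CP_2)&\min& a'p+b'q\\
&\text{s.t.}&G'p+H'q-(\gamma+Tc)\in\mathcal K_3^*,\quad F'p-Td\in\mathcal K_4^*,\quad p\in\mathcal K_1^*,\ q\in\mathcal K_2^*.
\end{array}
$$

Such a program is *strongly feasible* if it stays feasible when each cone is replaced by its interior. With $W=(u,p)$ and $y=(x,q)$, the two sets of constraints become

$$
\rho+Tr+MW+Ny\in\mathcal K^*,\qquad Te-N'W\in\mathcal L^*,\qquad W\in\mathcal K,\quad y\in\mathcal L, \tag{7}
$$

and the second objective minus the first is $r'W+e'y$.

**Lemma 3.1**

(i) *If $(CP_1)$ and $(CP_2)$ are strongly feasible, then some $\bar z\in\mathcal C$ has $\Phi(\bar z)\in\operatorname{int}\mathcal C^*$.*

(ii) *If $z$ is feasible and $W=2\epsilon\sum_{i=1}^m w_i$, then $(W,y_m)$ satisfies (7).*

**Proof.** (i) Let $(\bar W,\bar y)$ satisfy (7) with the cones replaced by their interiors. Put $\bar w_i=\bar W/T$ and $\bar y_i=(1-\frac im)y_0+\frac im\bar y$. Then $\bar z\in\mathcal C$, and for $i\ge1$ its slacks are

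$$
\bar S_i=\Big(1-\frac im\Big)S_0+\frac im(\rho+Tr+M\bar W+N\bar y)\in\operatorname{int}\mathcal K^*,\qquad \bar R_i=\frac{Te-N'\bar W}{T}\in\operatorname{int}\mathcal L^*. \tag{8}
$$

(ii) The four vectors in (7) are $S_m$, $2\epsilon\sum_iR_i$, $2\epsilon\sum_iw_i$ and $y_m$. □

### 3.2 Strong Duality

**Theorem 3.2** (Wang, Zhang and Yao [13]) *Assume (1), and let $(CP_1)$ and $(CP_2)$ be strongly feasible with finite optimal values. Put*

$$
\Gamma=v(CP_1)-v(CP_2)+b'q_0-d'x_0.
$$

*Then for every $m\ge1$, with $\epsilon=T/(2m)$,*

$$
0\le v(CP_2(\pi_\epsilon))-v(CP_1(\pi_\epsilon))\le\Gamma\epsilon. \tag{9}
$$

*Moreover, $v(SCCP)=v(SCCP^*)$, and this value is finite.*

**Proof.** Fix $m$ and $\delta>0$, and take $\bar z$ from Lemma 3.1(i). Since $\bar z$ is feasible, Lemma 2.2 applies.

*Step 1: some feasible $z$ has $\ell(z)<\delta$.* Otherwise the set $\{(\Phi(z),\,\delta-\ell(z)):z\in\mathcal C\}$, which is convex because $\Phi$ and $\ell$ are affine, is disjoint from $\mathcal C^*\times(0,\infty)$. Separation gives a non-zero pair $(\zeta,\tau)\in\mathcal C\times[0,\infty)$ with

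$$
\zeta'\Phi(z)+\tau(\delta-\ell(z))\le0\qquad\text{for all } z\in\mathcal C. \tag{10}
$$

If $\tau=0$, then $\zeta\neq0$, and at $z=\bar z$ the left side is $\zeta'\Phi(\bar z)>0$. If $\tau>0$, then at $z=\zeta/\tau$ the left side is $\tau\,(z'\Phi(z)+\delta-\ell(z))$, which equals $\tau\delta>0$ by (4). Both cases contradict (10).

*Step 2: the gap at this $z$ is small.* Lemma 3.1(ii) gives $r'W+e'y_m\ge v(CP_2)-v(CP_1)$. Since $z$ is feasible, (5) yields

$$
v(CP_2(\pi_\epsilon))-v(CP_1(\pi_\epsilon))\le\ell(z)+\epsilon\,(e'y_0-r'W-e'y_m)<\delta+\Gamma\epsilon.
$$

Letting $\delta\to0$ proves the upper bound in (9), and (6) gives the lower bound. Letting $m\to\infty$ in (6) now gives $v(SCCP)=v(SCCP^*)$. □

By (9), $\Gamma\ge0$. The statement in [13] asks for a positive constant; if $\Gamma=0$, any positive number serves.

**Corollary 3.3** *Assume (1), and let the four cones be polyhedral, as in the SCLP. If $(CP_1)$ and $(CP_2)$ are feasible with finite optimal values, the conclusions of Theorem 3.2 hold.*

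**Proof.** The construction in Lemma 3.1(i) still gives a feasible $\bar z$. If $\ell\ge\delta$ on the feasible set, linear programming duality supplies $\zeta\in\mathcal C$ with $\ell(z)-\zeta'\Phi(z)\ge\delta$ for all $z\in\mathcal C$. This is (10) with $\tau=1$, and the rest of the proof is unchanged. □

## 4 Approximation Algorithm

The algorithm of [13] solves the two discretized programs and extends their solutions to $[0,T]$. Under the hypotheses of Theorem 3.2, any positive integer $m\ge T\Gamma/(2\delta)$ brings both discrete values within $\delta$ of $v(SCCP)$, by (6) and (9). This is the guarantee given in [13].

Strong feasibility alone does not make $\Gamma$ finite. For example, take scalar data, all cones equal to $[0,\infty)$, and

$$
G=F=H=a=x_0=q_0=0,\qquad T=\alpha=b=c=1,\qquad d=-1,\qquad\gamma=-2.
$$

Then (1) holds and both programs are strongly feasible, but $v(CP_1)=\infty$. The next result, which is not needed for Theorem 3.2, shows that the rate of convergence survives.

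**Proposition 4.1** *Assume (1), and let $(CP_1)$ and $(CP_2)$ be strongly feasible. Then the conclusions of Theorem 3.2 hold with $\Gamma$ replaced by a finite constant independent of $m$.*

**Proof.** Step 1 did not use finite values. For Step 2, it suffices to bound $-(r'W+e'y_m)$ from above, uniformly in $m$, for feasible $z$ with $\ell(z)<1$. By Lemma 3.1(ii),

$$
0\le W'(\rho+Tr+MW+Ny_m)+y_m'(Te-N'W)=\rho'W+T(r'W+e'y_m).
$$

It is therefore enough to bound $\rho'W$ from above.

Take $(\bar W,\bar y)$ and $\bar z$ as in Lemma 3.1(i). Choose $\eta>0$, independent of $m$, so that $(\bar W,\bar y)$ still satisfies (7) with $(1+\eta)T$ in place of $T$. By (8), $\bar S_i+\eta t_ir\in\mathcal K^*$ and $\bar R_i+\eta e\in\mathcal L^*$. Pairing these vectors, in reverse order, with $2\epsilon z$ gives

$$
0\le z'\Phi(\bar z)+\eta\,(\ell(z)-\rho'W).
$$

Applying (4) to $z$, $\bar z$ and their midpoint gives $z'\Phi(\bar z)+\bar z'\Phi(z)=\ell(z)+\ell(\bar z)$. Since $\bar z'\Phi(z)\ge0$, we obtain $\eta\,\rho'W\le1+\eta+\ell(\bar z)$. Finally,

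$$
\ell(\bar z)=\rho'\bar W+(T/2+\epsilon)(r'\bar W+e'\bar y)+(T/2-\epsilon)\,e'y_0,
$$

which is bounded for $0<\epsilon\le T/2$. □

## 5 Concluding Remarks

The proof uses identity (3) twice. On the interval it gives weak duality. On the grid it makes $z'\Phi(z)$ linear, so that the multiplier can serve as a test point in (10). We never have to show that the multiplier satisfies the constraint $\Phi(z)\in\mathcal C^*$, which is why no discretized program is dualized.

Like the theorem itself, the argument concerns optimal values only. It does not address the existence of optimal solutions, which [13] establishes for the discretized programs, or the question raised there of whether those solutions converge as the mesh is refined.
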